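# The Optimal Learning Curve of Interactive Robot Education

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the education protocol of Akrour, Schoenauer and Sebag, a robot shows one trajectory at a time and an expert says whether it beats the best one so far. This paper determines the best learning curve that any robot can achieve under this protocol, for a linear utility in dimension $D$, Gaussian execution noise $\sigma$ and preference noise $M$. For $\sigma\ge\max(M,1/D)$, the number of demonstrations needed to reach a good policy is
$$\exp\Theta\Big(\ln D+\min\big\{\sigma^2/M^2,\ (\sigma D)^{2/3},\ \sqrt D\big\}\Big).$$

A more competent expert can therefore be an exponentially slower teacher. Learning has a sharp threshold, whose constant is computed for the usual preference noise models. The same threshold holds in an MDP with $3D+1$ states, where a fallible expert needs polynomially many demonstrations and an infallible one needs $\exp\Omega(D^{1/3})$.

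## 1 Position of the problem

Preference-based reinforcement learning is useful only if it asks few questions and withstands wrong answers. Interactive Bayesian Policy Search (IBPS) [2], like its companions [1, 3], halves the expert's work by comparing each new demonstration with the best trajectory so far. Some preference-based optimizers use the same rule [6]. The authors of [2] argue that little is lost in a single step, and their simulations show faster learning with more competent experts. They do not bound the number of demonstrations.

Later guarantees let the learner choose both terms of each comparison, whether the expert is noisy [5, 13] or exact [8]. They do not apply when one term is fixed by the expert's earlier answers. In that case a lucky execution becomes the reference, later demonstrations almost always lose to it, and the answers stop carrying information. The question is whether a well-designed robot can avoid this, for instance by performing badly on purpose.

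This paper shows that it cannot, and computes the cost. Only the expert's mistakes lower the reference, and they offset the robot's luck only beyond an explicit number of demonstrations. The limits hold for every robot, including one with the exact posterior and unlimited look-ahead. Two simple robots match them.

**Notations.** $\bar\Phi$ is the standard Gaussian tail, and $\mathbb E[X;A]=\mathbb E[X1_A]$. Positive constants $c,C$ may change from line to line. They depend only on the shape of the preference noise and on the slack parameters $\delta,\kappa$ introduced below.

Sticking to a lucky value is known for particular algorithms: the noisy $(1+1)$ evolution strategy [4] and pseudo-marginal samplers [15]. That repeated human choices define an acceptance chain is the basis of [14]. Doerr and Lengler [9] prove exponential costs of elitism for all algorithms in a class, using specially built objectives and restricted memory. Here the objective is linear and random, and memory is unlimited. Preference noise is also known to help by revealing cardinal information [11, 16]. That effect is not the one at work here, since with freely chosen pairs an infallible expert teaches the same task in $O(D)$ comparisons (section 4).

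Three ideas are borrowed. A transcript with few records has a short description [7]. Limited information implies limited correlation [12]. Selected perturbations can be summed to estimate a direction, as in evolution strategies.

Section 2 gives the model and the main results, section 3 treats a finite MDP, and section 4 discusses remedies and limitations. Proofs are in section 5.

## 2 Learning against the best trajectory so far

### 2.1 Preference and noise model

As in [2], the hidden utility $w$ is uniform on the unit sphere of $\mathbb R^D$, $D\ge2$. A policy is identified with its average trajectory $x$, which ranges over the unit ball. At round $n$ the robot chooses $x_n$ and demonstrates
$$u_n=x_n+\sigma\xi_n,\qquad \xi_n\sim\mathcal N(0,I_D).$$
The first demonstration becomes the *reference* $b$. Each later one is *accepted*, and replaces $b$, if
$$\langle w,u_n-b\rangle>M\zeta_n .$$
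The $\zeta_n$ are copies of a symmetric random variable $\zeta$, and all noise variables are independent. The expert is infallible if $M=0$.

The robot knows the model and observes all trajectories and answers. After at most $N$ demonstrations it returns a policy $\hat x$. The *optimal learning curve* is
$$U^*(N)=\sup_{\text{robots}}\mathbb E\langle w,\hat x\rangle\in[0,1].$$

The preference noise enters through
$$\psi(\theta)=\mathbb Ee^{\theta\zeta},\qquad m(\theta)=1-\theta\,\psi'(\theta)/\psi(\theta).$$
Since $\ln\psi$ is even and convex, $m$ decreases from $m(0)=1$. It is assumed that $m$ has a zero $\theta_*>0$ and that $\psi(\bar\theta)<\infty$ for some $\bar\theta>\theta_*$. This covers the usual models:

| Noise model | $m(\theta)$ | $\theta_*^2/2$ |
|---|---|---|
| Luce–Shepard ($\zeta$ logistic) | $\pi\theta\cot\pi\theta$ | $1/8$ |
| Gaussian | $1-\theta^2$ | $1/2$ |
| Ridge ($\zeta$ uniform on $[-1,1]$) | $2-\theta\coth\theta$ | $\approx1.83$ |
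| Ridge of uniformly random width, as in IBPS | $2-\sinh\theta\big/\int_0^\theta\frac{\sinh s}{s}ds$ | $\approx4.44$ |

Throughout, $L=\ln N$, $T=\sqrt{2L}$, $\mu=M/\sigma$ and $\theta=\mu T$. The results involve the two quantities
$$\Lambda=\frac{\theta_*^2}{2}\,\frac{\sigma^2}{M^2},\qquad \Gamma=\frac{L}{\sqrt D}+\frac{L^{3/2}}{\sigma D},$$
with $\Lambda=\infty$ if $M=0$. The condition $L\le(1-\delta)\Lambda$ means $\theta\le\sqrt{1-\delta}\,\theta_*$, and implies $m(\theta)\ge c$.

### 2.2 Drift of the reference

For one demonstration, define its *luck* $Z=\langle w,\xi\rangle$ and its *offset* $t=\langle w,b-x\rangle/\sigma$. Put $\Delta=Z-t$. Acceptance is the event $A=\{\Delta>\mu\zeta\}$, and it adds $\Delta$ to the *level* $\langle w,b\rangle/\sigma$.

Section 3 will need luck that is only approximately Gaussian. A centered variable $Z$ of variance one is called *$(\eta,R)$-normal* if
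$$\Big|\frac{\mathbb P(Z>s)}{\bar\Phi(s)}-1\Big|\le\eta\quad(s\le R),\qquad \mathbb Ee^{\lambda Z}\le2e^{\lambda^2/2}\quad(|\lambda|\le R).$$

**Lemma 1.** *Let $Z$ be $(\eta,2t)$-normal and let $\vartheta=\mu t$. As $t\to\infty$ and $\eta\to0$, uniformly over $|a|\le1/2$ and $0\le(1-a)\vartheta\le\bar\theta$,*
$$\mathbb E[e^{at\Delta};A]=(1+o(1))\,\bar\Phi(t)\,\frac{\psi((1-a)\vartheta)}{1-a}.\tag{1}$$
*In particular, for $\vartheta\le\theta_*$ and small $|a|$,*
$$\ln\mathbb E[e^{at\Delta}\mid A]=a\,m(\vartheta)+O(a^2)+o(1).\tag{2}$$

An acceptance thus moves the level by about $m(\mu t)/t$ on average. The drift turns negative only at offsets beyond $\theta_*/\mu$, where an acceptance takes about $e^\Lambda$ trials or more. With fewer trials, every acceptance uses up part of a bounded range of utility.

**Lemma 2.** *Fix $\delta,\kappa\in(0,1)$. There are $\eta,C>0$ such that the following holds for any symmetric prior on the unit sphere. Assume $C\le L\le(1-\delta)\Lambda$, and that each $Z_n$ is $(\eta,2T)$-normal given $w$ and the past. Let $J$ be the number of acceptances and $x_b$ the policy that produced the final reference. Then every robot satisfies*
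$$(1-\kappa)\,m(\theta)\,\mathbb EJ\le T\big(\mathbb E\langle w,x_b\rangle/\sigma+CT\big).$$

### 2.3 The optimal learning curve

**Theorem 1 (below the threshold).** *Fix $\delta\in(0,1)$ and assume $C\ln(D+1/\sigma)\le L\le(1-\delta)\Lambda$.*

*(i) The optimal curve satisfies $c\min(1,\Gamma)\le U^*(N)\le C\min(1,\Gamma)$.*

*(ii) If $L/\ln(D+1/\sigma)\to\infty$, $\sigma^2D/L\to0$ and $\Gamma\to0$, then*
$$U^*(N)=(1+o(1))\,\frac{(2\ln N)^{3/2}}{\sigma D\;m\big(\frac M\sigma\sqrt{2\ln N}\big)}.$$

*(iii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $U^*(N)\ge1-\varepsilon$ whenever $\min(L,\Gamma)\ge C_\varepsilon$.*

*(iv) In every dimension, $1-U^*(N)\ge c\,L^{-2}(1/\sigma+\sqrt L)^{-4}$.*

Part (ii) applies, for example, to $\sigma=D^{-1/2}$ and $\ln D\ll\ln N\ll D^{1/3}$. Its right-hand side increases with the expert's noise and has a pole at $\ln N=\Lambda$. Part (iv) shows that the obstacle is present even in dimension two. With fixed $\sigma$ and an infallible expert, the loss is at least of order $(\ln N)^{-4}$.

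**Theorem 2 (above the threshold).** *Fix $\delta\in(0,1)$. Let $0<M\le\sigma$ and $0<\varepsilon<1/2$. If*
$$\ln N\ge(1+\delta)\Lambda+C\ln(D/\varepsilon),$$
*then $U^*(N)\ge1-\varepsilon$. This is achieved by a robot that never changes its policy during training.*

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$, and let $N_\varepsilon$ be the least $N$ with $U^*(N)\ge1-\varepsilon$. Put $L_0=\min\{(\sigma D)^{2/3},\sqrt D\}$. As $D\to\infty$ with $\sigma\ge\max(M,1/D)$,*
$$\ln N_\varepsilon=\Theta\big(\ln D+\min\{\Lambda,L_0\}\big).$$
*If $\ln D\ll\Lambda\ll L_0$, then for each fixed $\delta$, $U^*(N)$ is $o(1)$ at $\ln N=(1-\delta)\Lambda$ and $1-o(1)$ at $\ln N=(1+\delta)\Lambda$.*

In this range, when $L_0\gg\ln D$, polynomially many demonstrations suffice if and only if $M=\Omega(\sigma/\sqrt{\ln D})$. The expert must be almost as noisy as the robot.

### 2.4 Algorithms

Both robots compute $\xi_n=(u_n-x_n)/\sigma$, sum these vectors over accepted demonstrations into a vector $g$, and estimate $w$ by $g/\|g\|$. Any unit vector is used if $g=0$.

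The **passive robot** (Theorem 2) repeats one policy until it has obtained a prescribed number of acceptances. It returns the best policy for its estimate.

The **climbing robot** (Theorem 1) improves slowly on purpose. For a small $\kappa$, let $T_i=(1-i\kappa)T$ and $n_i=\lceil e^{T_i^2/2}\rceil$. A *block* consists of $n_2$ demonstrations of one policy.

1. Warm-up: demonstrate the policy $0$ for $n_7$ rounds. These rounds do not contribute to $g$.
2. Phase $0$: run one block at $y_0=0$.
3. Phase $k=1,\dots,K$, with $K=\lceil T^2\rceil$: let $y_k$ be the current estimate. Move from $y_{k-1}$ to $y_k$ in the fewest equal steps of length at most $\kappa\sigma T$, using at least one step. Run one block after each step.
4. Return the final estimate $y_{K+1}$.

## 3 Crossing a slippery corridor

The threshold does not depend on Gaussian noise or on a continuous policy space. Consider a corridor with $D$ junctions. Each junction opens onto two lanes, both leading to the next junction or, at the end, to a terminal state. The robot selects a lane and slips into the other one with probability $1/4$. This MDP has $3D+1$ states, and planning in it is trivial.

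A trajectory is a vector $u\in\{\pm D^{-1/2}\}^D$ listing the lanes taken. Its utility is $\langle w,u\rangle$, with $w$ uniform on the sphere. As in [2], demonstrated policies are Markov. Each junction is visited once, so a randomized policy is a random choice of a deterministic one.

A deterministic policy gives $u=x+\sigma\xi$, where
$$x\in\{\pm\tfrac12D^{-1/2}\}^D,\qquad\sigma^2=\frac3{4D}.$$
The coordinates of $\xi$ are independent, centered, of variance one and bounded by $\sqrt3$. The optimal expected utility tends to $1/\sqrt{2\pi}$.

**Theorem 3.** *Fix $\delta,\varepsilon\in(0,1)$. In the corridor:*

*(i) If $C\le\ln N\le(1-\delta)\Lambda$, every robot has expected utility at most $C(\ln N)^{3/2}/\sqrt D$.*

*(ii) If $0<M\le\sigma$, $\Lambda=o(D^{1/3})$, $D$ is large and $\ln N\ge(1+\delta)\Lambda+C\ln D$, the passive robot comes within $\varepsilon$ of the optimal expected utility.*

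An infallible expert therefore needs $\exp\Omega(D^{1/3})$ demonstrations to teach any constant fraction of the optimal utility. An expert with $M=\sigma/\sqrt{\ln D}$ teaches nearly all of it in polynomially many.

## 4 Discussion and Perspectives

The cost comes from the protocol. Suppose instead that the expert compares two fresh demonstrations of one policy, with answer $y=\pm1$. In the Gaussian model, $y(\xi-\xi')$ has second moment $2D$ and mean
$$\mathbb E\big[|Z-Z'|;\ |Z-Z'|>\mu|\zeta|\big]\,w.$$
Averaging gives loss $\varepsilon$ after $O(D/\varepsilon)$ comparisons for all $M\le\sigma$, and the signal is strongest for the infallible expert. The factor of two saved by keeping the reference can thus cost an exponential factor.

A few resets of the reference do not repair this. If the robot may impose a fresh demonstration as reference $r$ times, its expected utility below the threshold is still at most
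$$C\Big(\sqrt{r+1}\,\frac L{\sqrt D}+(r+1)\frac{L^{3/2}}{\sigma D}\Big).\tag{3}$$
The other remedy is to lower $\sigma$ by using long trajectories, as suggested in [2]. Corollary 1 says how far it must be lowered.

The results are asymptotic and do not contradict the small experiments of [2]. They assume that every execution is shown, that old trajectories are not replayed, and that a policy cannot cancel its accumulated luck during a run. Whether screening polynomially many hidden executions removes the barrier is left open. So is the tightness of the exponent $1/3$ in the corridor.

## 5 Supplementary Material

### 5.1 Proof of Lemma 1

Put $Y=t\Delta$, so that $A=\{Y>\vartheta\zeta\}$. Normality and the Gaussian tail asymptotics give $\mathbb P(Y>y)/\bar\Phi(t)\to e^{-y}$, locally uniformly in $y$. Moreover,
$$\mathbb P(Y>y)\le C\,\bar\Phi(t)\,e^{-y}\qquad\text{for all real }y.\tag{4}$$
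To see this, put $s=t+y/t$. It suffices to show $\mathbb P(Z>s)\le Ce^{t^2/2-ts}/t$.

- For $t/2\le s\le2t$, normality bounds the probability by $Ce^{-s^2/2}/t$, and $-s^2/2\le t^2/2-ts$.
- For $s\le t/2$, Chernoff's bound with $\lambda=t/2$ gives at most $2e^{t^2/2-ts}e^{-t^2/8}$.
- For $s\ge2t$, Chernoff's bound with $\lambda=2t$ gives at most $2e^{t^2/2-ts}e^{-t^2/2}$.

Integration by parts gives
$$\mathbb E[e^{aY};Y>y]=e^{ay}\,\mathbb P(Y>y)+a\int_y^\infty e^{av}\,\mathbb P(Y>v)\,dv.$$
By (4), this quantity divided by $\bar\Phi(t)$ is at most $Ce^{-(1-a)y}$ and converges to $e^{-(1-a)y}/(1-a)$.

Set $y=\vartheta\zeta$ and integrate over $\zeta$. The integrable function $Ce^{\bar\theta|\zeta|}$ dominates, so (1) follows from the symmetry of $\zeta$. The argument works along any convergent sequence of pairs $(a,\vartheta)$, so compactness gives uniformity. Dividing (1) by its value at $a=0$ and expanding the logarithm gives (2). □

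### 5.2 Proof of Lemma 2

The first step is to show that, for every offset $t$,
$$\mathbb E[\Delta;A]\ge\frac{(1-\kappa)m(\theta)}T\,\mathbb P(A)-Ce^{-T^2/2}.\tag{5}$$
Let $t_0$ be a large constant, and take $\eta$ small.

*Case $t_0\le t\le T$.* Apply Jensen's inequality to (2) with a small fixed $a<0$. As $m(\mu t)\ge m(\theta)\ge c$, this gives $\mathbb E[t\Delta\mid A]\ge(1-\kappa)m(\theta)$.

*Case $t<t_0$.* Since $\Delta1_A\ge\max(\Delta,0)-\mu|\zeta|$, for large $T$,
$$\mathbb E[\Delta;A]\ge\tfrac12\bar\Phi(t_0+1)-\theta_*\mathbb E|\zeta|/T\ge1/T.$$

*Case $t>T$.* On $A$ one has $\Delta\ge-\mu|\zeta|$ and $Z>T+\mu\zeta$. Chernoff's bound with $\lambda=T$ gives
$$\mathbb E[1+\mu|\zeta|;A]\le2e^{-T^2/2}\,\mathbb E\big[(1+\mu|\zeta|)e^{\theta_*|\zeta|}\big]\le Ce^{-T^2/2}.$$

This proves (5). Now sum it over the rounds, using $Ne^{-T^2/2}=1$. The accepted increments telescope, and their sum is at most
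$$\langle w,x_b-x_1\rangle/\sigma+2\max_n|Z_n|.$$
The first policy is independent of $w$, so $\mathbb E\langle w,x_1\rangle=0$. Finally,
$$\mathbb E\max_n|Z_n|\le T^{-1}\ln(4Ne^{T^2/2})\le T+1.\qquad\square$$

In particular, every robot satisfies
$$\mathbb EJ\le CT(1/\sigma+T).\tag{6}$$

### 5.3 Proof of Theorem 1: limits on all robots

This subsection needs only $C\le L\le(1-\delta)\Lambda$. Put $B=T^3/(\sigma D\,m(\theta))$.

**Information.** Let $H$ be the entropy of the sequence of answers. That sequence is determined by $J$ and the $J$ acceptance times, so $H\le(\mathbb EJ+1)L$. The robot's randomness and the source of execution noise are independent of $w$. Together with the answers they determine the transcript. Hence the mutual information between $w$ and the transcript is at most $H$.

For fixed $\|x\|\le1$, the uniform prior satisfies $\mathbb Ee^{\lambda\langle w,x\rangle}\le e^{\lambda^2/(2D)}$. The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Apply it to the joint law of $w$ and the transcript, and to the product of their laws. For any $X$ in the unit ball computed from the transcript, and any real $\lambda$,
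$$\lambda\,\mathbb E\langle w,X\rangle\le H+1+\lambda^2/(2D).$$
The spare term $1$ keeps this true if the prior is conditioned on an event of probability at least $1/2$. Optimizing over $\lambda$,
$$|\mathbb E\langle w,X\rangle|\le\bar\rho:=\sqrt{2(H+1)/D}.\tag{7}$$

Apply (7) to $x_b$ and use Lemma 2:
$$\bar\rho^2\le\frac{(\mathbb EJ+2)T^2}D\le\frac{B\bar\rho}{1-\kappa}+\frac{CT^4}D.$$
Solving for $\bar\rho$ and applying (7) to $\hat x$ gives
$$U^*(N)\le\frac B{1-\kappa}+\frac{CT^2}{\sqrt D}.\tag{8}$$
This is the upper bound in (i). Under the assumptions of (ii), the second term is $o(B)$, and $\kappa$ is arbitrary.

With $r$ resets, the increments telescope separately on at most $r+1$ stretches. By (7), their expected sum is at most $2(r+1)(\bar\rho/\sigma+T+1)$. The same computation then gives (3).

**Part (iv).** Draw a uniformly random pair $w,w'$ of unit vectors at distance $\alpha$. Run the robot on both, with the same randomness and noise.

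Except with probability $2Ne^{-2T^2}$, all rounds satisfy $|\langle w-w',\xi_n\rangle|\le2\alpha T$. The two runs then coincide unless some round of the first has
$$|Z-(t+\mu\zeta)|\le h,\qquad h=\alpha(2/\sigma+4T).$$
Suppose $hT\le1$. For $s\le2T$, the Gaussian hazard rate is $O(T)$ on $[s-h,s+h]$, so $\mathbb P(|Z-s|\le h)\le ChT\,\bar\Phi(s)$. For $s>2T$, this probability is at most $e^{-T^2}$. By (6), the runs therefore differ with probability at most
$$ChT\,\mathbb EJ+3Ne^{-T^2}\le C\alpha T^2(1/\sigma+T)^2+3/N.$$
Choose $\alpha=c\,T^{-2}(1/\sigma+T)^{-2}$, so that this is at most $1/2$ and $hT\le1$.

For $\|\hat x\|\le1$, one has $1-\langle w,\hat x\rangle\ge\|w-\hat x\|^2/2$. When the outputs coincide, the two losses thus sum to at least $\alpha^2/4$. Both $w$ and $w'$ follow the prior, so the expected loss is at least $\alpha^2/16$. □

### 5.4 Proof of Theorem 1: the climbing robot

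Take $\kappa\le1/20$ small in terms of $\delta$. Constants in $O(\kappa)$ do not depend on $\kappa$.

The robot runs at most $1+K(1+2/(\kappa\sigma T))$ blocks. Since $T^2\ge C\ln(D+1/\sigma)$, it uses at most $n_1\le N$ demonstrations.

Call an acceptance *regular* if its offset lies in $[T_9,T]$. By (2), given the past and the occurrence of a regular acceptance,
$$\mathbb Ee^{-\kappa T\Delta}\le1,\qquad \mathbb Ee^{\kappa T\Delta}\le e^{\kappa m'},\qquad m'=m(\theta)+O(\kappa).\tag{9}$$

**Five events.** Each of the following fails with probability at most $e^{-cT^2}$.

(a) No acceptance has offset above $T$. Each round has probability at most $Ce^{-T^2/2}$ of such an acceptance (section 5.2), and there are at most $n_1$ rounds.

(b) All warm-up rounds have $Z\le T_6$, and one of them has $Z\ge T_8$ and $\zeta\le0$. Every block contains a round with $Z\ge T_3$ and $\zeta\le0$. This follows from Gaussian tails and the choice of $n_7$ and $n_2$.

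(c) Every sum of consecutive regular increments is at least $-\kappa T$. By (9) and the maximal inequality for nonnegative supermartingales, a given regular acceptance starts a violating sum with conditional probability at most $e^{-\kappa^2T^2}$. The expected number of starting points is bounded by (6).

(d) At all times, the number $j$ and the sum $S$ of the regular increments since the warm-up satisfy $TS\le m'j+\kappa T^2$. This is the maximal inequality for the supermartingale $e^{\kappa TS-\kappa m'j}$.

(e) For every $j$, the components $\xi^\perp$ orthogonal to $w$ of the first $j$ terms of $g$ have a sum of norm at most $\sqrt j(\sqrt D+2T)$. Given the past, $\xi^\perp$ is independent of acceptance. These components are therefore independent standard Gaussians in $w^\perp$, and Gaussian concentration with a union bound applies.

**All useful acceptances are regular.** Assume (a)–(e). After a round with $\zeta\le0$, the level is at least $\langle w,x\rangle/\sigma+Z$, whether or not the demonstration was accepted. So the level reaches $T_8$ during the warm-up.

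From then on, all offsets are at least $T_9$, by induction. If this has held so far, all acceptances since that moment were regular by (a), so the level has never dropped by more than $\kappa T$ by (c). While the policy is $0$, the offset is therefore at least $T_9$. In a later block, the preceding block reached offset $T_3$, and the step between them changed $\langle w,x\rangle/\sigma$ by at most $\kappa T$. The offset is then at least $T_5$.

**Progress in one phase.** Let $\rho_k=\langle w,y_k\rangle$, and let $J_k$ be the number of terms of $g$ at the end of phase $k$. The level is at most $T_6$ after the warm-up and at least $\rho_k/\sigma+T_4$ after phase $k$. Hence $S\ge\rho_k/\sigma+2\kappa T$, and (d) gives
$$J_k\ge\frac{T(\rho_k/\sigma+\kappa T)}{m'}.$$

If $\rho_k\ge0$, then $\langle w,g\rangle=\sum(t+\Delta)\ge T_9J_k>0$. As $\rho_0=0$, all later $\rho_k$ are positive. Together with (e), this gives
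$$\frac{\rho_{k+1}^2}{1-\rho_{k+1}^2}\ge\frac{T_9^2J_k}{(\sqrt D+2T)^2}.$$

If $T\ge\kappa\sqrt D$, the right-hand side is at least $cT^2$, which suffices for (i) and (iii). Otherwise
$$\frac{\rho_{k+1}^2}{1-\rho_{k+1}^2}\ge B'\rho_k+\frac{cT^4}D,\qquad B'=(1-O(\kappa))B.\tag{10}$$

**Iteration.** The second term of (10) gives $\rho_k\ge c\min(1,T^2/\sqrt D)$ for all $k\ge1$. The first gives $\rho_{k+1}^2\ge\beta\rho_k$, where $\beta=B'/(1+B')$. Since $K\ge C\ln D$,
$$\rho_k\ge\beta\,\rho_1^{\,2^{1-k}}\ge(1-\kappa)\beta\qquad(k=K,K+1).$$

The failure events reduce the expected utility by $O(e^{-cT^2})$, which is negligible against $1/\sqrt D$. The two bounds on $\rho_{K+1}$ thus prove the lower bound in (i). Under the assumptions of (ii), $B\to0$ and $T=o(\sqrt D)$, so letting $\kappa\to0$ matches (8). Finally, (10) at $k=K$ is at least $c(B\min(1,B)+T^4/D)$, which tends to infinity with $\Gamma$. This proves (iii). □

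### 5.5 Proof of Theorem 2

Choose $\kappa>0$ with $(1+\kappa)^4\le1+\delta/2$ and $(1+\kappa)^2\theta_*\le\bar\theta$. For large constants $C_1$ and then $C_2$, put
$$R=\max\Big\{\frac{(1+\kappa)\theta_*}\mu,\ C_2\sqrt{\ln(D/\varepsilon)}\Big\},\qquad \lambda=\frac{\kappa R}{1+\kappa},\qquad J=\Big\lceil \frac{C_1(R^2+D)}{\varepsilon^2}\Big\rceil.$$
The passive robot waits for $J$ acceptances. Let $V_j$ be the luck of the reference after $j$ acceptances. Since the policy is fixed, $V_j$ is also the current offset. Let $\tau$ be the first $j$ with $V_j>(1+\kappa)R$.

Until the last step, the proof uses only that $Z$ is $(\eta,3R)$-normal for a small constant $\eta$.

**The reference stays low.** Let $R\le t\le(1+\kappa)R$. First replace $\mu$ by $\mu_0=(1+\kappa)\theta_*/R\le\mu$. With $\chi(\vartheta)=\psi(\vartheta)/\vartheta$, equation (1) gives
$$\mathbb E[e^{\lambda\Delta}\mid A]=(1+o(1))\,\frac{\chi(\mu_0t-\kappa\theta_*)}{\chi(\mu_0t)}\le1.$$
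Indeed, $(\ln\chi)'=-m(\vartheta)/\vartheta$ is positive beyond $\theta_*$, and $\mu_0t-\kappa\theta_*\ge\theta_*$.

Raising $\mu_0$ to $\mu$ makes positive increments less likely to be accepted and negative ones more likely. So $\mathbb E[e^{\lambda\Delta}-1;A]\le0$ also holds for $\mu$.

For $t<R$, one has $\mathbb P(A)\ge\mathbb P(Z>R)/2\ge\bar\Phi(R)/3$. Equation (1) without preference noise gives $\mathbb E[e^{\lambda(Z-R)};Z>R]\le3\bar\Phi(R)$. Thus $\mathbb E[e^{\lambda Z}\mid A]\le10e^{\lambda R}$, and the same bound holds for $\mathbb Ee^{\lambda V_0}$.

Together, the two cases give $\mathbb Ee^{\lambda V_{J\wedge\tau}}\le10(J+1)e^{\lambda R}$. Therefore
$$\mathbb P(\tau\le J)\le10(J+1)e^{-\kappa\lambda R}\le\varepsilon.$$

**The acceptances arrive in time.** Before $\tau$, each acceptance takes at most $3/\bar\Phi((1+\kappa)R)$ rounds on average. By Markov's inequality, acceptance number $J\wedge\tau$ occurs within
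$$CJR\,\varepsilon^{-1}e^{(1+\kappa)^2R^2/2}$$
rounds, except with probability $\varepsilon$. The logarithm of this number is at most $(1+\delta)\Lambda+C\ln(D/\varepsilon)$.

**The acceptances carry a signal.** Let $s_j$ be the conditional mean of $V_j$ given the history up to acceptance $j-1$. Acceptance is increasing in $Z$, so $V_j$ can be coupled with an unconditioned $Z$ such that $V_j\ge Z$. In particular $s_j\ge0$. If $s_j\le1/10$, the Markov and Chebyshev inequalities give $|V_j|\le3$ with conditional probability at least $1/2$.

The function $s\mapsto\mathbb E[Z;Z>s]$ is nonnegative, and for small $\eta$ it is bounded below by a positive constant on any fixed bounded interval. Since $\mu\le1$, it follows that $|V_j|\le3$ implies $s_{j+1}\ge c$.

So each pair of consecutive terms has $s_j+s_{j+1}\ge c$ with conditional probability at least $1/2$. Azuma's inequality gives $\sum_{j\le J}s_j\ge cJ$, except with probability $\varepsilon$.

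**Estimation.** Let $d_j$ be the conditional mean of the $j$-th accepted $\xi^\perp$. Then
$$g=\Big(\sum_{j\le J}s_j\Big)w+\sum_{j\le J}d_j+G_J,\tag{11}$$
where $G$ is a martingale. For Gaussian noise, $d_j=0$. Before $\tau$,
$$\mathbb E[\|\xi\|^2\mid A]\le D+4R^2+\frac{\mathbb E[Z^2;|Z|>2R]}{\mathbb P(A)}\le C(D+R^2).$$
Hence $\|G_{J\wedge\tau}\|^2\le C(D+R^2)J/\varepsilon$, except with probability $\varepsilon$.

Outside events of total probability $4\varepsilon$, the angle between $g$ and $w$ is thus at most $\sqrt\varepsilon$, if $C_1$ is large. The expected loss is $O(\varepsilon)$, and rescaling $\varepsilon$ ends the proof. □

### 5.6 Proof of Corollary 1

Since $H\le N\ln2$, inequality (7) gives $N_\varepsilon=\Omega(D)$. Also
$$\Gamma=\frac L{\sqrt D}+\Big(\frac L{(\sigma D)^{2/3}}\Big)^{3/2}.$$
So (8) excludes $\ln N_\varepsilon\le c\min(\Lambda,L_0)$.

For the upper bound, let $L_1$ be a large constant multiple of $L_0+\ln D$. If $L_1\le\Lambda/2$, Theorem 1(iii) gives $\ln N_\varepsilon=O(L_1)$. Otherwise $\Lambda<2L_1$, and Theorem 2 gives $\ln N_\varepsilon=O(\Lambda+\ln D)$. Both bounds have the stated order.

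If $\ln D\ll\Lambda\ll L_0$, then $\Gamma\to0$ at $L=(1-\delta)\Lambda$. At $L=(1+\delta)\Lambda$, Theorem 2 applies with slack $\delta/2$ and $\varepsilon=1/D$. □

### 5.7 Proof of Theorem 3

Put $\gamma=(\sum_iw_i^4)^{1/2}$. Writing $w$ as a normalized Gaussian vector, Chebyshev's inequality gives $\gamma\le C/\sqrt D$ with probability $1-O(1/D)$. Condition the prior on this symmetric event, which changes expected utilities by $O(1/D)$. Note that $\sum_i|w_i|^3\le\gamma$ and $\max_i|w_i|\le\sqrt\gamma$.

The Berry–Esseen theorem [10] is used in the following form. A sum of independent centered variables, of total variance one, has distribution function within $C\sum_i\mathbb E|X_i|^3$ of the standard Gaussian one.

**Normality.** This step is Cramér's classical argument [10]. Let $s\ge0$ with $(1+s)^3\gamma$ small, and let $\mathbb P_s$ be the law tilted by $e^{sZ}$. The coordinates remain independent and bounded. Taylor expansion gives
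$$\ln\mathbb Ee^{\pm sZ}=\frac{s^2}2+O(s^3\gamma),\qquad\mathbb E_sZ=s+O(s^2\gamma),\qquad\mathrm{Var}_sZ=1+O(s\gamma).$$
Under $\mathbb P_s$, the distribution function of $Z-s$ is therefore within $O((1+s^2)\gamma)$ of the Gaussian one. Now
$$\mathbb P(Z>s)=e^{-s^2}\,\mathbb Ee^{sZ}\;\mathbb E_s[e^{-s(Z-s)};Z>s].$$
The last integrand has total variation at most $2$, and its Gaussian expectation is $e^{s^2/2}\bar\Phi(s)\ge c/(1+s)$. Hence
$$\mathbb P(Z>s)=\bar\Phi(s)\big(1+O((1+s)^3\gamma)\big).$$
For $s<0$, Berry–Esseen applies directly. So for each $\eta>0$, the luck of every deterministic policy is $(\eta,c_\eta D^{1/6})$-normal for large $D$.

**Part (i).** If $T\ge cD^{1/6}$, the claimed bound is trivial. Otherwise Lemma 2 applies. The slips are independent of $w$, so the proof of (8) is unchanged. With $\sigma^2=3/(4D)$, it gives the claim.

**Part (ii).** Run the passive robot with any deterministic policy. Here $R=o(D^{1/6})$ and $\|\xi\|^2\le3D$. All of section 5.5 therefore applies, except that the $d_j$ in (11) need not vanish.

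Fix $\nu>0$. Let $v\perp w$ be a unit vector and $X=\langle v,\xi\rangle$. The claim is that, for large $D$, uniformly in $v$ and $s\le3R$,
$$|\mathbb E[X\mid Z>s]|\le\nu\big(1+\mathbb E[Z\mid Z>s]\big).\tag{12}$$

*Large $s$.* For $2\le s\le3R$, the law conditioned on $Z>s$ has density at most $Cs$ with respect to $\mathbb P_s$. Since $\mathbb E_s\xi_i=sw_i+O(s^2w_i^2)$, one has $\mathbb E_sX=O(s^2\gamma)=O(1)$. By Hoeffding's lemma, $X-\mathbb E_sX$ is sub-Gaussian under $\mathbb P_s$, with a bounded constant. The Donsker–Varadhan inequality then gives $|\mathbb E[X\mid Z>s]|\le C\sqrt{\ln s}$. This is at most $\nu s$ once $s\ge s_0(\nu)$.

*Small $s$.* Tilt instead by $e^{hX}$, with $0<h\le1$. Because $v\perp w$, this changes the mean and variance of $Z$ by $O(\sqrt\gamma)$. Berry–Esseen gives, uniformly in $s$,
$$\mathbb E[e^{hX};Z>s]=\mathbb Ee^{hX}\,\big(\mathbb P(Z>s)+O(\sqrt\gamma)\big).$$
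As $\mathbb E|e^{hX}-1-hX|=O(h^2)$, it follows that $h\,|\mathbb E[X;Z>s]|\le C(h^2+\sqrt\gamma)$. Take $h=\gamma^{1/4}$. For $s\le s_0$, the probability $\mathbb P(Z>s)$ is bounded below, so the left-hand side of (12) tends to zero.

Now average (12) over the threshold $s=t+\mu\zeta$, conditionally on acceptance. By Cauchy–Schwarz, thresholds above $3R$ contribute at most $\sqrt{\mathbb P(Z>3R)}/\mathbb P(A)$, which is $o(1)$ before $\tau$. Thus $\|d_j\|\le2\nu(1+s_j)$.

Since $\sum_j s_j\ge cJ$, these terms add only $O(\nu)$ to the angle between $g$ and $w$. The policy set has diameter one, so the best policy for $g/\|g\|$ loses at most $\|w-g/\|g\|\|$. Taking $\nu$ and the accuracy parameter of section 5.5 small enough ends the proof. □
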